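\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\xj}{x_{\cdot j}}

\begin{document}
\title{\bf Incremental Optimization at the Approximation Threshold of Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best approximation ratio attainable in polynomial time for best subset selection with $\ell_0$, $\ell_1$ and $\ell_2$ penalties. It is an explicit constant $\rho$ that depends only on the three tuning parameters and the smoothness of the loss. An incremental primal-dual algorithm certifies the ratio $(1+\eps)\rho$ on every instance, in nearly linear time for fixed parameters. If the dual optimum is separated from the selection threshold, the algorithm finds the optimal support and reaches duality gap $\xi$ at a cost logarithmic in $1/\xi$. This improves the $\xi^{-1}\log\xi^{-1}$ bound of Ren and Qian. Every constant ratio below $\rho$ is NP-hard, and promising strong duality does not remove the hardness. We also find the exact threshold for the $k$-sparse problem, and prove the condition-number conjecture of Axiotis and Sviridenko without the Small-Set Expansion Hypothesis.
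\end{abstract}

\section{Introduction}

Subset selection is often combined with shrinkage, which stabilizes the selected model on noisy data~\cite{MRD,HM}. Given a feature matrix $X\in\R^{n\times p}$ and convex losses $l_1,\dots,l_n$, the resulting problem is
\begin{equation}\label{eq:primal}
P^*=\min_{\beta\in\R^p}P(\beta),\qquad P(\beta)=F(X\beta)+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,
\end{equation}
where $F(z)=\sum_i l_i(z_i)$. Throughout, each $l_i$ is nonnegative and has a $1/\mu$-Lipschitz derivative, the columns of $X$ have norm at most one, $\lambda_0,\lambda_2>0$ and $\lambda_1\ge0$. Least squares has $\mu=1$. Our results are governed by two numbers,
\begin{equation}\label{eq:rho}
\kappa=1+\frac1{2\mu\lambda_2},\qquad
\rho=\frac{\lambda_1+2\sqrt{\kappa\lambda_0\lambda_2}}{\lambda_1+2\sqrt{\lambda_0\lambda_2}}\le\sqrt\kappa .
\end{equation}

Mixed-integer methods solve such problems exactly~\cite{BKM}, and coordinate descent quickly finds local solutions~\cite{HM}. Sparse regression is NP-hard~\cite{Nat}, and several versions are hard to approximate~\cite{FKT,Civ,Chen}. These results do not locate an approximation threshold for~\eqref{eq:primal}.

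A companion of~\eqref{eq:primal} is the $k$-sparse problem
\begin{equation}\label{eq:hard}
f_k^*=\min_{\|\beta\|_0\le k}f(\beta),\qquad f(\beta)=F(X\beta)+\lambda_2\|\beta\|^2 .
\end{equation}
Xie and Deng~\cite{XD} gave data-dependent guarantees for its least squares case. Yi and Li~\cite{YL} obtained the ratio $k/(k-\operatorname{rank}X+1)$ when $k\ge\operatorname{rank}X$. Axiotis and Sviridenko~\cite{AS} matched the best $k$-sparse value, up to any additive error, by enlarging the support by a factor linear in the restricted condition number. They conjectured that no smaller power suffices. Lin, Mirrokni and Woodruff~\cite{LMW} proved this under the Small-Set Expansion Hypothesis.

Dual methods rest on the Boolean, or perspective, relaxation~\cite{PWE,DCL}. It yields screening rules~\cite{AG} and admits linearly convergent solvers~\cite{LLS}. For $\lambda_1=0$, its gap in~\eqref{eq:primal} is at most $\lambda_0(\operatorname{rank}X+1)$~\cite{AAE}. Our starting point is the dynamic incremental algorithm of Ren and Qian~\cite{RQ}. Their Theorem~4.1 bounds the cost of reaching duality gap $\xi$ by a quantity of order $\xi^{-1}\log\xi^{-1}$. The analysis needs strong duality, and it assumes that each round of feature inclusion adds a feature of the optimal support.

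\textbf{Our contributions} are as follows. (1) We give an incremental algorithm that certifies the ratio $(1+\eps)\rho$ without any duality assumption. On instances with a margin it finds the optimal support, its cost is logarithmic in $1/\xi$, and each round of inclusion provably adds an optimal feature (Theorem~\ref{thm:main}). (2) We show that improving on $\rho$ is NP-hard for every rational choice of the tuning parameters (Theorem~\ref{thm:hard}). (3) We find the exact trade-off between sparsity and objective value in~\eqref{eq:hard}, and strengthen the conditional barrier of~\cite{LMW} to NP-hardness (Theorems~\ref{thm:ksparse} and~\ref{thm:spectral}).

Section~\ref{sec:dual} studies the dual problem. Sections~\ref{sec:alg} and~\ref{sec:analysis} give the algorithm and its guarantees, and Section~\ref{sec:hardness} gives the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss related techniques and conclude. All proofs are in the appendix.

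\medskip\noindent\textbf{Notation.}
We write $\xj$ for the $j$th column of $X$, $\|\cdot\|$ for the Euclidean norm, $h^*$ for the Fenchel conjugate of $h$, $t_+=\max\{t,0\}$ and $[p]=\{1,\dots,p\}$. We assume $P(0)>0$, since otherwise $0$ is optimal. For $a>0$ put
\[
\tau_a=\lambda_1+2\sqrt{a\lambda_0\lambda_2},\qquad b_a=\sqrt{\lambda_0/(a\lambda_2)} .
\]
Thus $\rho=\tau_\kappa/\tau_1$. The function $t\mapsto\lambda_0/t+\lambda_1+a\lambda_2t$ decreases on $(0,b_a]$ and attains its minimum $\tau_a$ over $t>0$ at $b_a$.

\section{Properties of the Generalized Problem}\label{sec:dual}

\subsection{Dual Problem}

Let $\psi(t)=\lambda_1|t|+\lambda_2t^2$ and $\phi(t)=\psi(t)+\lambda_0\mathbf 1\{t\ne0\}$. Their conjugates are
\[
\psi^*(u)=\lambda_0q(u),\qquad \phi^*(u)=\lambda_0(q(u)-1)_+,\qquad\text{where } q(u)=\frac{(|u|-\lambda_1)_+^2}{4\lambda_0\lambda_2}.
\]
Note that $q(u)\le a$ if and only if $|u|\le\tau_a$. For an even penalty $h$ with $h(0)=0$, define
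\[
P_h(\beta)=F(X\beta)+\sum_jh(\beta_j),\qquad D_h(\alpha)=-F^*(\alpha)-\sum_jh^*(\xj^\top\alpha).
\]
Then $P=P_\phi$, and $D=D_\phi$ is the dual objective of~\cite{RQ}. Since $F^*$ is closed and $\mu$-strongly convex, $D$ has a unique maximizer $\bar\alpha$. Put $D^*=D(\bar\alpha)$ and $\alpha(\beta)=\nabla F(X\beta)$. We repeatedly use the identity
\begin{equation}\label{eq:identity}
P_h(\beta)-D_h(\alpha)=B(\beta,\alpha)+\sum_jG_h(\beta_j,\xj^\top\alpha),
\end{equation}
in which
\begin{align*}
G_h(t,u)&=h(t)+h^*(u)+ut\ge0,\\
B(\beta,\alpha)&=F(X\beta)+F^*(\alpha)-\alpha^\top X\beta\ge\tfrac\mu2\|\alpha-\alpha(\beta)\|^2 .
\end{align*}
The last inequality is strong convexity of $F^*$ at $\alpha(\beta)$, where $X\beta$ is a subgradient. Also $B(\beta,\alpha(\beta))=0$. If $\supp\beta\subseteq\cA$, applying~\eqref{eq:identity} to the columns in $\cA$ gives
\begin{equation}\label{eq:gap}
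\Gap_h(\beta,\cA):=\sum_{j\in\cA}G_h\big(\beta_j,\xj^\top\alpha(\beta)\big)\ \ge\ P_h(\beta)-\min_{\supp\beta'\subseteq\cA}P_h(\beta').
\end{equation}

Strong duality can fail for the square loss, contrary to~\cite[Remark E.1]{RQ}. For $n=p=1$, $X=1$, $l_1(z)=\frac12(z-\frac32)^2$, $\lambda_0=\lambda_2=\frac12$ and $\lambda_1=0$, one has $P^*=17/16$ and $D^*=1$. The next theorem gives the largest possible failure.

\begin{theorem}\label{thm:gap}
Every instance satisfies $D^*\le P^*\le\rho D^*$. For all $\lambda_0,\lambda_1,\lambda_2$, the supremum of $P^*/D^*$ over least squares instances with unit columns equals $\rho$.
\end{theorem}

\subsection{Primal and Dual Variable Estimation}

\begin{definition}[Margin]
Let $\bar u_j=\xj^\top\bar\alpha$, $\bar q_j=q(\bar u_j)$ and $S=\{j:\bar q_j>1\}$. The margin of the instance is $\theta=1-\max_j\min\{\bar q_j,1/\bar q_j\}$, where $1/0=\infty$.
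\end{definition}

So $\theta>0$ exactly when no $|\bar u_j|$ equals the selection threshold $\tau_1$. Fix $\eps\in(0,\frac14]$. We convexify $\phi$ while holding back an $\eps$ fraction of the ridge term:
\begin{equation}\label{eq:g}
g(t)=\eps\lambda_2t^2+\tau_{1-\eps}|t|+(1-\eps)\lambda_2\big(|t|-b_{1-\eps}\big)_+^2 .
\end{equation}
For $t\neq0$, the same expression without the positive part equals $\phi(t)$. Hence $g\le\phi$, with equality when $t=0$ or $|t|\ge b_{1-\eps}$, and $D_g\le D$. Moreover, $g$ is $2\eps\lambda_2$-strongly convex, and $g^*(u)=0$ for $|u|\le\tau_{1-\eps}$.

\begin{theorem}\label{thm:margin}
Suppose $\theta>0$. Set $\bar\beta_j=-\sign(\bar u_j)(|\bar u_j|-\lambda_1)/(2\lambda_2)$ for $j\in S$, and $\bar\beta_j=0$ otherwise.
\begin{itemize}
\item[(a)] $P(\bar\beta)=P^*=D^*$, and every $\beta$ with $P(\beta)<P^*+\theta\lambda_0$ has support $S$.
\item[(b)] If $\theta\ge2\eps$, then $|\bar\beta_j|\ge b_{1-2\eps}$ on $S$, $P_g(\bar\beta)=P^*$, and for all $\beta$,
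\begin{equation}\label{eq:growth}
P_g(\beta)-P^*\ge\tfrac\mu2\|\alpha(\beta)-\bar\alpha\|^2+\eps\lambda_2\|\beta-\bar\beta\|^2+\eps\sqrt{\lambda_0\lambda_2}\sum_{j\notin S}|\beta_j| .
\end{equation}
\end{itemize}
\end{theorem}

\section{Algorithm}\label{sec:alg}

We minimize $P_g$ over a growing active set, round the result by one thresholding sweep, and refit on the selected features. Costs are counted in real arithmetic, with unit cost for square roots and for evaluating $l_i$ and $l_i'$.

\subsection{Inner Solver and Rounding}

The inner solver handles $h=g$ with $\nu=\eps$, and $h=\psi$ with $\nu=1$. In both cases $h$ is $2\nu\lambda_2$-strongly convex. The solver restarts the accelerated proximal coordinate gradient method (APCG) of Lin, Lu and Xiao~\cite{LLX}.

\begin{algorithm}[ht]
\caption{$\mathrm{Inner}(h,\cA,\delta)$}\label{alg:inner}
$\beta\leftarrow0$\;
\While{$\Gap_h(\beta,\cA)>\delta$}{
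starting from $\beta$, apply $\lceil|\cA|\sqrt{\kappa/\nu}\,\ln4\rceil$ APCG steps to $P_h$ on the coordinates $\cA$\;}
\Return $\beta$\;
\end{algorithm}

\begin{lemma}\label{lem:inner}
The expected cost of Algorithm~\ref{alg:inner} is $O\big(n|\cA|\sqrt{\kappa/\nu}\,\log(2+\frac{p\kappa P(0)}{\nu\delta})\big)$.
\end{lemma}

The rounding map $T$ visits each $j\in\supp\beta$ once, in any order. Using the current vector, it computes $z=\beta_j/\mu-\xj^\top\alpha(\beta)$ and sets
\begin{equation}\label{eq:T}
\beta_j\leftarrow\begin{cases}\sign(z)\,(|z|-\lambda_1)/(2\kappa\lambda_2)&\text{if }|z|>\tau_\kappa,\\0&\text{otherwise.}\end{cases}
\end{equation}
For least squares this is the coordinate update of~\cite{HM}. A single sweep has a global guarantee.

\begin{lemma}\label{lem:round}
For every $\beta$,
\[
P(T(\beta))\le P_g(\beta)+(\tau_\kappa-\tau_{1-\eps})\sum_{j:|\beta_j|<b_{1-\eps}}|\beta_j|\le\frac{\rho}{\sqrt{1-\eps}}\,P_g(\beta).
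\]
\end{lemma}

\subsection{Active Incremental Strategy}

Algorithm~\ref{alg:outer} adds every feature that violates the optimality condition of $P_g$. If the incremental phase becomes expensive, it switches to the full feature set. The two dual values compared at the end are computed from~\eqref{eq:identity}.

\begin{algorithm}[ht]
\caption{Incremental relaxation and rounding}\label{alg:outer}
\KwIn{$\eps\in(0,\frac14]$, $\xi>0$, and any initial set $\cA_1\subseteq[p]$}
$\xi_0\leftarrow\eps^3\min\{\lambda_0,P(0)\}/(8\kappa)$\;
\For{$s=1,2,\dots$}{
$\beta^s\leftarrow\mathrm{Inner}(g,\cA_s,\xi_0)$\;
$\cH_s\leftarrow\{j\notin\cA_s:|\xj^\top\alpha(\beta^s)|>\tau_{1-\eps}\}$\;
\lIf{$\cH_s=\emptyset$}{set $m\leftarrow s$ and leave the loop}
$\cA_{s+1}\leftarrow\cA_s\cup\cH_s$\;
\lIf{$s\ge\sqrt{\kappa/\eps}$ or $|\cA_1|+\dots+|\cA_{s+1}|>p$}{$\cA_{s+1}\leftarrow[p]$}}
$\hat S\leftarrow\supp T(\beta^m)$\;
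$\hat\beta\leftarrow\mathrm{Inner}(\psi,\hat S,\min\{\xi,\xi_0\})$\;
$\hat\alpha\leftarrow$ whichever of $\alpha(\beta^m)$ and $\alpha(\hat\beta)$ has the larger value of $D$\;
\Return $(\hat\beta,\hat\alpha)$\;
\end{algorithm}

\section{Algorithm Analysis}\label{sec:analysis}

Let $W=\sum_{s\le m}|\cA_s|$ and $\Lambda=\log\big(p\kappa(1+P(0)/\lambda_0)/\eps\big)$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:outer} has $m\le\sqrt{\kappa/\eps}+2$ and $W\le2p$, and its expected cost is
\begin{equation}\label{eq:cost}
O\Big(\E\Big[\,npm+nW\sqrt{\kappa/\eps}\,\Lambda+n|\hat S|\sqrt\kappa\,\log(2+\lambda_0/\xi)\Big]\Big).
\end{equation}
The following statements hold with probability one.
\begin{itemize}
\item[(a)] On every instance, $P(\hat\beta)\le(1+\eps)\rho\,D(\hat\alpha)\le(1+\eps)\rho\,P^*$.
\item[(b)] If $\theta\ge2\eps$, then $m\le|S|+1$, $\supp\hat\beta=\hat S=S$ is the optimal support, and $P(\hat\beta)-D(\hat\alpha)\le\xi$.
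\end{itemize}
\end{theorem}

In particular, with $\xi=\lambda_0$, the certificate in (a) costs $O(np\sqrt{\kappa/\eps}\,\Lambda)$. Neither this cost nor the ratio depends on the rank of $X$ or on correlations between its columns.

\begin{remark}
Let $\overline{|\cA|}$ be the root mean square of the active set sizes. If $\theta>0$ and $\eps=\theta/4$, the expression inside~\eqref{eq:cost} is of order at most
\[
np(|S|+1)+n\overline{|\cA|}(|S|+1)\sqrt{\kappa/\theta}\,\Lambda+n|S|\sqrt\kappa\,\log(2+\lambda_0/\xi).
\]
This has the form of~\cite[Theorem 4.1]{RQ}, with the final factor $\xi^{-1}\log\xi^{-1}$ reduced to a logarithm and the bound on $m$ proved. The active sets differ, since~\cite{RQ} adds $O(\log p)$ features per round. That analysis also relies on a margin, through its screening threshold and its Lemma~D.1.
\end{remark}

\begin{remark}
The margin need not be known. One can run the algorithm with $\eps=4^{-1},4^{-2},\dots$ until $P(\hat\beta)-D(\hat\alpha)\le\xi$. If $\theta>0$, this happens at some $\eps\ge\theta/8$.
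\end{remark}

\section{Hardness Analysis}\label{sec:hardness}

The lower bounds below hold for least squares with rational data. The first shows that $\rho$ cannot be improved in Theorem~\ref{thm:main}(a), and that strong duality cannot replace the margin in Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:hard}
Fix rational $\lambda_0,\lambda_2>0$ and $\lambda_1\ge0$, let $\mu=1$, and fix $1\le r<\rho$. For least squares with unit columns, it is NP-hard to find $\beta$ with $P(\beta)\le rP^*$. If $\sqrt{\lambda_0/\lambda_2}$ is rational, this remains true under the promise $P^*=D^*$.
\end{theorem}

For problem~\eqref{eq:hard}, the threshold for the product of the two approximation factors is $\kappa$.

\begin{theorem}\label{thm:ksparse}
(a) Let $k\le k'\le\min\{\kappa k,p\}$ be positive integers. From a $\xi$-optimal solution of the convex program~\eqref{eq:persp}, one can sample in polynomial time a vector $\hat\beta$ with
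\[
\|\hat\beta\|_0\le k'\qquad\text{and}\qquad\E f(\hat\beta)\le\frac{\kappa k}{k'}\,(f_k^*+\xi).
\]
(b) Fix rational $\lambda_2>0$, let $\mu=1$, and fix $r,C\ge1$ with $rC<\kappa$. For least squares with unit columns, it is NP-hard to find $\beta$ with $\|\beta\|_0\le Ck$ and $f(\beta)\le rf_k^*$.
\end{theorem}

The number $\kappa$ bounds curvature only along coordinate directions. The last theorem bounds it in all directions.

\begin{theorem}\label{thm:spectral}
For all $\gamma\in(0,1]$ and $C\ge1$ there is a constant $K$ for which the following is NP-hard. Given rational $A,y$ with $I\preceq A^\top A\preceq KI$ and an integer $k$, distinguish between:
\begin{itemize}
\item[(i)] some $\beta$ with $\|\beta\|_0\le k$ has $\|A\beta-y\|^2\le2k$;
\item[(ii)] every $\beta$ with $\|\beta\|_0\le CK^{1-\gamma}k$ has $\|A\beta-y\|^2>4k$.
\end{itemize}
\end{theorem}

Every restricted condition number $\tilde\kappa$ of this objective is at most $K$. An algorithm that matches the best $k$-sparse value within additive error $1$, using at most $C\tilde\kappa^{1-\gamma}k$ features, therefore separates (i) from (ii). Hence Conjecture~27 of~\cite{AS} holds for deterministic algorithms if $\mathrm P\ne\mathrm{NP}$, and for randomized algorithms if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

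\section{Discussion}\label{sec:disc}

The dual of~\eqref{eq:primal} and the plan of solving it incrementally come from~\cite{RQ}. Exactness of the relaxation under a separation condition goes back to~\cite{PWE}, and the estimates in Theorem~\ref{thm:margin} are related to safe screening~\cite{FGS,AG}. The count of outer steps adapts Clarkson's observation~\cite{Cla} that a set of violated constraints meets an optimal basis. Here it is carried out for inexact subproblems. The passage from primal error to duality gap in Lemma~\ref{lem:inner} follows~\cite{SZ}.

Lemma~\ref{lem:round} uses unbiased sparsification, as in~\cite{SSZ}, and the one-dimensional envelope behind the CEL0 penalty~\cite{SBA}. Determinantal sampling with prescribed inclusion probabilities is known in survey sampling~\cite{LM}. To our knowledge, the sharp ratios and their matching lower bounds are new. The rank-dependent bounds of~\cite{AAE,YL} can be better on designs of small rank. The linear rates of~\cite{LLS} concern the relaxed problem, whereas Theorem~\ref{thm:main} bounds the nonconvex objective.

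Two-prover games were applied to sparse regression in~\cite{Civ} and, through set cover, in~\cite{FKT}. Our linear encoding of projection constraints is that of~\cite{GRSW,BRS}. We turn these equations into a loss whose value on unsatisfiable instances matches the variance paid by rounding. The closest predecessor of Theorem~\ref{thm:spectral} is~\cite{LMW}, which uses a graph Laplacian with a ridge term. Its instances have at most two nonzeros per row, which ours do not. We avoid its expansion hypothesis by using the PCP of Minzer and Zheng~\cite{MZ}.

\section{Conclusion}\label{sec:concl}

The approximation threshold of~\eqref{eq:primal} is $\rho$, which is also the worst ratio between its primal and dual values. One incremental algorithm approaches this threshold on all instances and recovers the optimal support on instances with a margin. The results are theoretical, and we report no experiments. We leave open whether $K^{1-\gamma}$ in Theorem~\ref{thm:spectral} can be replaced by a constant multiple of $K$.

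\appendix
\bigskip\noindent
Appendix~\ref{app:outer} derives Theorem~\ref{thm:main} from Lemmas~\ref{lem:inner} and~\ref{lem:round} and Theorem~\ref{thm:margin}. These are proved in Appendices~\ref{app:inner} and~\ref{app:dual}, together with Theorem~\ref{thm:gap}. Appendix~\ref{app:hard} proves the results of Section~\ref{sec:hardness}.

\section{Outer Loop Analysis}\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost.} If $\cA_s=[p]$, then $\cH_s=\emptyset$. The switching rule therefore gives $m\le\sqrt{\kappa/\eps}+2$ and $W\le2p$. By Lemma~\ref{lem:inner}, the expected cost of step $s$, conditional on the past, is $O(np+n|\cA_s|\sqrt{\kappa/\eps}\,\Lambda)$. The sweep $T$ and the two dual values cost $O(np)$. The refit has conditional expected cost $O\big(n|\hat S|\sqrt\kappa\,(\Lambda+\log(2+\lambda_0/\xi))\big)$, and $|\hat S|\le|\cA_m|\le W$. Summing gives~\eqref{eq:cost}.

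\emph{Part (a).} Since $\cH_m=\emptyset$, each $j\notin\cA_m$ has $G_g(0,\xj^\top\alpha(\beta^m))=0$. By~\eqref{eq:identity},
\begin{equation}\label{eq:last}
P_g(\beta^m)\le D_g(\alpha(\beta^m))+\xi_0\le D(\hat\alpha)+\xi_0\le P^*+\xi_0 .
\end{equation}
By~\eqref{eq:gap}, every $\beta'$ with support exactly $\hat S$ satisfies
\begin{equation}\label{eq:refit}
P(\hat\beta)\le P_\psi(\hat\beta)+\lambda_0|\hat S|\le P_\psi(\beta')+\xi_0+\lambda_0|\hat S|=P(\beta')+\xi_0 .
\end{equation}
Take $\beta'=T(\beta^m)$ and put $\rho'=\rho/\sqrt{1-\eps}\in[1,2\kappa]$. Lemma~\ref{lem:round} and~\eqref{eq:last} give $P(\hat\beta)\le\rho'D(\hat\alpha)+2\rho'\xi_0$. Every vector has objective at least $\min\{\lambda_0,P(0)\}$, so $2\rho'\xi_0\le\eps^3P(\hat\beta)$. Thus
\[
0<(1-\eps^3)\sqrt{1-\eps}\,P(\hat\beta)\le\rho D(\hat\alpha).
\]
Part (a) follows, because for $\eps\le\frac14$,
\[
(1+\eps)^2(1-\eps)(1-\eps^3)^2\ge(1+\eps)(1-\eps^2-2\eps^3)\ge(1+\eps)(1-\eps/2)\ge1 .
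\]

\emph{Part (b).} We first show that $P_g(\beta)\le P^*+\xi_0$ implies
\begin{equation}\label{eq:classify}
q(\xj^\top\alpha(\beta))\le1-\eps\quad(j\notin S),\qquad q(\xj^\top\alpha(\beta))>1\quad(j\in S).
\end{equation}
Indeed, \eqref{eq:growth} gives $\|\alpha(\beta)-\bar\alpha\|^2\le2\xi_0/\mu\le4\kappa\lambda_2\xi_0\le\eps^2\lambda_0\lambda_2$. The function $\sqrt q$ is $1/(2\sqrt{\lambda_0\lambda_2})$-Lipschitz, so its value at $\xj^\top\alpha(\beta)$ is within $\eps/2$ of $\sqrt{\bar q_j}$. Off $S$ we have $\sqrt{\bar q_j}\le\sqrt{1-2\eps}\le\sqrt{1-\eps}-\eps/2$. On $S$ we have $\sqrt{\bar q_j}\ge(1-2\eps)^{-1/2}\ge1+\eps$. This proves~\eqref{eq:classify}.

Suppose $\cH_s\cap S=\emptyset$. Then the features in $S\setminus\cA_s$ contribute nothing to the gap, so $\Gap_g(\beta^s,\cA_s\cup S)\le\xi_0$. By~\eqref{eq:gap}, $P_g(\beta^s)\le P_g(\bar\beta)+\xi_0=P^*+\xi_0$. Now~\eqref{eq:classify} gives $\cH_s\subseteq S$, so $\cH_s=\emptyset$. Thus every step before the last adds a new element of $S$, and $m\le|S|+1$.

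Next, \eqref{eq:growth} and~\eqref{eq:last} give
\[
\|\beta^m-\bar\beta\|\le\sqrt{\frac{\xi_0}{\eps\lambda_2}}\le\frac{\eps b_1}2\le b_{1-2\eps}-b_{1-\eps},\qquad
\sum_{j\notin S}|\beta^m_j|\le\frac{\xi_0}{\eps\sqrt{\lambda_0\lambda_2}} .
\]
Hence $|\beta_j^m|\ge b_{1-\eps}$ on $S$. Since $\tau_\kappa-\tau_{1-\eps}\le2\sqrt{\kappa\lambda_0\lambda_2}$, Lemma~\ref{lem:round} yields
\[
P(T(\beta^m))\le P^*+\xi_0+2\sqrt\kappa\,\xi_0/\eps<P^*+\eps\lambda_0 .
\]
By Theorem~\ref{thm:margin}(a), $\hat S=S$.

Finally, \eqref{eq:refit} with $\beta'=\bar\beta$ gives $P_g(\hat\beta)\le P(\hat\beta)\le P^*+\xi_0$. So $\supp\hat\beta=S$, and~\eqref{eq:classify} holds at $\hat\beta$. In~\eqref{eq:identity} for $h=\phi$ and the pair $(\hat\beta,\alpha(\hat\beta))$, the terms with $j\notin S$ vanish. For $j\in S$ we have $\phi=\psi+\lambda_0$ and $\phi^*=\psi^*-\lambda_0$ at the relevant arguments. Therefore $P(\hat\beta)-D(\alpha(\hat\beta))=\Gap_\psi(\hat\beta,S)\le\xi$.
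\end{proof}

\section{Inner Algorithm Analysis}\label{app:inner}

We use the following result of~\cite{LLX}. Let $H=H_1+H_2$ on $\R^d$, where $H_2$ is closed, convex and separable. Suppose $H_1$ is differentiable, $L$-smooth along each coordinate, and $\omega L$-strongly convex with $0<\omega<1$. If $z^*$ minimizes $H$, then $t$ steps of APCG from $z^0$ give
\begin{equation}\label{eq:apcg}
\E H(z^t)-H(z^*)\le\big(1-\sqrt\omega/d\big)^t\Big(H(z^0)-H(z^*)+\tfrac{\omega L}2\|z^0-z^*\|^2\Big).
\end{equation}
In the efficient implementation given there, a step evaluates one partial derivative of $H_1$ at a linear combination of two stored vectors. It then takes one scalar proximal step and changes one coordinate of each stored vector.

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
On the coordinates $\cA$, take $H=P_h$ and $H_1(\beta)=F(X\beta)+\nu\lambda_2\|\beta\|^2$, with $L=2\kappa\lambda_2$ and $\omega=\nu/\kappa$. The scalar proximal problems are piecewise quadratic. If we maintain the images of the two stored vectors under $X$, a step costs $O(n)$. A gap evaluation costs $O(n|\cA|)$.

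Let $\Delta(\beta)$ be the suboptimality of $\beta$ in the restricted problem. By strong convexity, the last factor in~\eqref{eq:apcg} is at most $2\Delta(z^0)$. Each round of the loop therefore halves $\E\Delta$, and $\Delta(0)\le P(0)$.

To bound the gap, fix $j\in\cA$, put $u=\xj^\top\alpha(\beta)$, and let $z$ minimize $h(z)+uz$. Moving $\beta_j$ to $\beta_j+\omega(z-\beta_j)$ changes $P_h$ by at most
\[
-\omega G_h(\beta_j,u)+\omega\Big(\frac{\omega}{2\mu}-(1-\omega)\nu\lambda_2\Big)(z-\beta_j)^2 .
\]
The bracket is nonpositive, since $\omega/(2\mu)=\nu\lambda_2(1-1/\kappa)$ and $\omega\le1/\kappa$. Hence $G_h(\beta_j,u)\le\Delta(\beta)/\omega$ and $\Gap_h(\beta,\cA)\le p\kappa\Delta(\beta)/\nu$. By Markov's inequality, the loop continues beyond $i$ rounds with probability at most $\min\{1,2^{-i}p\kappa P(0)/(\nu\delta)\}$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
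Consider the visit to $j$. Let $t=\beta_j\ne0$, and let $u=\xj^\top\alpha(\beta)$ at that moment. The new value $t^+$ in~\eqref{eq:T} minimizes
\[
\Gamma(z)=u(z-t)+\frac{(z-t)^2}{2\mu}+\phi(z).
\]
By smoothness, the change in $F(X\beta)$ plus $\phi(t^+)$ is at most $\min\Gamma$. There are three cases.

If $|t|\ge b_{1-\eps}$, then $\min\Gamma\le\Gamma(t)=\phi(t)=g(t)$.

If $b_\kappa\le|t|<b_{1-\eps}$, then
\[
\min\Gamma\le\phi(t)=\eps\lambda_2t^2+|t|\big(\lambda_0/|t|+\lambda_1+(1-\eps)\lambda_2|t|\big)\le\eps\lambda_2t^2+\tau_\kappa|t| ,
\]
because the bracket decreases in this range and is at most $\tau_\kappa$ at $|t|=b_\kappa$.

If $|t|<b_\kappa$, let $Z$ equal $b_\kappa\sign t$ with probability $|t|/b_\kappa$, and $0$ otherwise. Then $\E Z=t$, so
\[
\min\Gamma\le\E\Gamma(Z)\le\E\Big[\frac{Z^2}{2\mu}+\phi(Z)\Big]=|t|\big(\lambda_0/b_\kappa+\lambda_1+\kappa\lambda_2b_\kappa\big)=\tau_\kappa|t| .
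\]

In the last two cases, $\min\Gamma\le g(t)+(\tau_\kappa-\tau_{1-\eps})|t|$. Summing over the sweep proves the first inequality of the lemma. The second follows from $\tau_{1-\eps}\|\beta\|_1\le P_g(\beta)$ and $\tau_{1-\eps}\ge\sqrt{1-\eps}\,\tau_1$.
\end{proof}

\section{Duality}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
(a) No $\bar q_j$ equals $1$. The finite convex function $\sum_j\phi^*(\xj^\top\alpha)$ is therefore differentiable at $\bar\alpha$, with gradient $-X\bar\beta$. Optimality of $\bar\alpha$ gives $X\bar\beta\in\partial F^*(\bar\alpha)$, that is, $B(\bar\beta,\bar\alpha)=0$. Substitution gives $G_\phi(\bar\beta_j,\bar u_j)=0$ for all $j$. By~\eqref{eq:identity}, $P(\bar\beta)=D^*=P^*$.

If $j\in S$, then $G_\phi(0,\bar u_j)=\lambda_0(\bar q_j-1)\ge\theta\lambda_0$. If $j\notin S$ and $t\ne0$, then $G_\phi(t,\bar u_j)\ge\lambda_0(1-\bar q_j)\ge\theta\lambda_0$. So~\eqref{eq:identity} gives $P(\beta)\ge P^*+\theta\lambda_0$ whenever $\supp\beta\ne S$.

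(b) For $j\in S$ we have $|\bar\beta_j|=\sqrt{\bar q_j\lambda_0/\lambda_2}\ge b_{1-2\eps}>b_{1-\eps}$. Thus $g=\phi$ near $\bar\beta_j$, and $g'(\bar\beta_j)=-\bar u_j$. It follows that $G_g(\bar\beta_j,\bar u_j)=0$ and $G_g(t,\bar u_j)\ge\eps\lambda_2(t-\bar\beta_j)^2$.

For $j\notin S$ we have $|\bar u_j|\le\tau_{1-2\eps}$. Hence $G_g(0,\bar u_j)=0$ and
\[
G_g(t,\bar u_j)\ge\eps\lambda_2t^2+(\tau_{1-\eps}-\tau_{1-2\eps})|t|\ge\eps\lambda_2t^2+\eps\sqrt{\lambda_0\lambda_2}\,|t| .
\]
By~\eqref{eq:identity}, $D_g(\bar\alpha)=P_g(\bar\beta)=P(\bar\beta)=P^*$. The same identity at $(\beta,\bar\alpha)$ gives~\eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The inequalities follow from~\eqref{eq:identity} and from Theorem~\ref{thm:main}(a) as $\eps\to0$. For sharpness, take $\eta\in(0,1)$, an integer $N\ge1/b_1$, $p=N^2$, and
\[
F(X\beta)=\frac{1-\eta}2\|\beta\|^2+\frac\eta2(\sigma-N)^2,\qquad\sigma=\sum_j\beta_j .
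\]
This is a least squares loss with unit columns. Since $t^2/2+\phi(t)\ge\tau_\kappa|t|$,
\[
P(\beta)\ge(1-\eta)\tau_\kappa\sigma+\frac\eta2(\sigma-N)^2\ge(1-\eta)\tau_\kappa N-\frac{\tau_\kappa^2}{2\eta}.
\]
On the other hand, $D=D_{\phi^{**}}$, and $\phi^{**}(t)\le\tau_1t$ on $[0,b_1]$ by convexity. Evaluating $P_{\phi^{**}}$ at $\beta_j=1/N$ gives $D^*\le\frac12+\tau_1N$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proofs for the Hardness Analysis}\label{app:hard}

\subsection{Label Cover}

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[R]\to[R]$ on each edge. A labeling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value is the largest fraction of edges satisfied by a labeling. Smaller alphabets can be padded to size $R$ by duplicating left labels and adding unused right labels. We use two known results.
\begin{itemize}
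\item[(LC1)] \cite{ALMSS,Raz} For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish value $1$ from value at most $\zeta$.
\item[(LC2)] \cite{MZ} For every $\gamma>0$, every sufficiently large power of two $R$, and every $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $R^{-(1-\gamma)}$.
\end{itemize}
In (LC2), $\delta$ is chosen after $R$, as stated in the abstract of~\cite{MZ}. Only Theorem~\ref{thm:spectral} uses (LC2).

We make the instance regular in the standard way. Replace each vertex $v$ by $\deg v$ copies. Replace each edge $(u,v)$ by all edges between the copies of $u$ and $v$, with the same map and with weight $w_e=1/(\deg u\deg v)$. The weighted value is unchanged: a labeling can be copied, and conversely each original vertex can take the label of a random copy. Now $|U|=|V|=N/2$ for some $N$, and the edges at each vertex have total weight $1$. Taking disjoint copies makes $N$ exceed any given constant. A \emph{random edge} is drawn with probability $2w_e/N$. Its endpoints are uniform in $U$ and in $V$.

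Features are indexed by $(U\cup V)\times[R]$. For a vector $\beta$ and a vertex $v$, let $\beta_v\in\R^R$ be the block of $v$, and put
\[
L_v=\supp\beta_v,\qquad\sigma_v=\sum_a\beta_{v,a},\qquad(\pi_e\beta_u)_c=\sum_{a:\pi_e(a)=c}\beta_{u,a}.
\]
Our losses are weighted sums of squares of rational affine forms. Each weight is a ratio $i/i'$ of polynomially bounded integers, and is realized by $ii'$ copies of the row scaled by $1/i'$. The resulting least squares instances are rational and of polynomial size.

\subsection{Proof of Theorem~\ref{thm:hard}}

For rational constants $\eta\in(0,\frac18)$, $b>0$ and $d\ge0$, define $X$ and $y$ by
\begin{equation}\label{eq:loss}
\|X\beta-y\|^2=(1-2\eta)\sum_{e=(u,v)}w_e\|\pi_e\beta_u-\beta_v\|^2+\eta\sum_{v\in U\cup V}(\sigma_v-b)^2+\eta\Big(\sum_{v\in U\cup V}\sigma_v-Nb-d\Big)^2 .
\end{equation}
Let $F(X\beta)=\frac12\|X\beta-y\|^2$, so that $\kappa\lambda_2=\lambda_2+\frac12$. A variable occurs in exactly one affine form for each incident edge. Its column thus has squared norm $(1-2\eta)+\eta+\eta=1$.

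\begin{lemma}\label{lem:sound}
Fix $\eta,b,d$ and real $\lambda_0,\lambda_2>0$, $\lambda_1\ge0$. There are $\zeta>0$ and $N_0$, independent of $R$, with the following property. If the instance has value at most $\zeta$ and $N\ge N_0$, then $P(\beta)\ge(1-4\eta)\tau_\kappa bN$ for all $\beta$.
\end{lemma}

\begin{proof}
Put $C_1=\tau_\kappa b$ and $C_2=2b^2+4C_1/\eta$. We may assume $P(\beta)\le C_1N$. The $\ell_0$ penalty and the last two terms of~\eqref{eq:loss} then give
\begin{equation}\label{eq:apriori}
\sum_v|L_v|\le\frac{C_1N}{\lambda_0},\qquad\sum_v\sigma_v^2\le C_2N,\qquad\sum_v\sigma_v\ge Nb-\sqrt{2C_1N/\eta},
\end{equation}
where the sums run over $U\cup V$.

Call $e=(u,v)$ \emph{matched} if $\pi_e(L_u)\cap L_v\ne\emptyset$, and let $\chi$ be the probability that a random edge is matched. Put $M=\zeta^{-1/3}$. By Markov's inequality, $|L_u|+|L_v|>M$ has probability at most $2C_1/(\lambda_0M)$. Label each vertex independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. A matched edge with $|L_u|+|L_v|\le M$ is then satisfied with probability at least $M^{-2}$. Consequently
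\[
\chi\le\frac{2C_1}{\lambda_0M}+M^2\zeta=\Big(\frac{2C_1}{\lambda_0}+1\Big)\zeta^{1/3}.
\]

On an unmatched edge, $\pi_e\beta_u$ and $\beta_v$ have disjoint supports. The vector $\pi_e\beta_u$ has at most $|L_u|$ nonzero entries, and they sum to $\sigma_u$. With the convention $0/0=0$, Cauchy--Schwarz gives
\[
\|\pi_e\beta_u-\beta_v\|^2\ge\frac{\sigma_u^2}{|L_u|}+\frac{\sigma_v^2}{|L_v|}.
\]
Likewise, every vertex satisfies
\[
\Phi_v:=\sum_a\phi(\beta_{v,a})\ge\lambda_0|L_v|+\lambda_1|\sigma_v|+\lambda_2\frac{\sigma_v^2}{|L_v|}.
\]
By the arithmetic--geometric mean inequality, each unmatched edge therefore has
\[
\tfrac12\|\pi_e\beta_u-\beta_v\|^2+\Phi_u+\Phi_v\ge\tau_\kappa(|\sigma_u|+|\sigma_v|).
\]
Since $\sum_v\Phi_v=\sum_ew_e(\Phi_u+\Phi_v)$, we obtain
\[
P(\beta)\ge(1-2\eta)\tau_\kappa\Big(\sum_v|\sigma_v|-\sum_{e\text{ matched}}w_e(|\sigma_u|+|\sigma_v|)\Big).
\]
The matched edges have total weight $\chi N/2$. By Cauchy--Schwarz and~\eqref{eq:apriori}, the subtracted sum is at most $\sqrt{\chi N}\sqrt{C_2N}$. Thus
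\[
P(\beta)\ge(1-2\eta)\tau_\kappa N\Big(b-\sqrt{2C_1/(\eta N)}-\sqrt{\chi C_2}\Big).
\]
Choose $N_0$ and $\zeta$ so that each square root is at most $\eta b$.
\end{proof}

Suppose now that a labeling $\ell$ satisfies all edges. Let $\beta^\circ$ have entry $b$ at each $(v,\ell(v))$ and zeros elsewhere. The first two terms of~\eqref{eq:loss} vanish at $\beta^\circ$, so
\[
P^*\le P(\beta^\circ)=N\phi(b)+\eta d^2/2 .
\]
We have $\phi(b_1)=\tau_1b_1$ and $r\tau_1<\tau_\kappa$. We can therefore choose a rational $b$ near $b_1$ and a small rational $\eta$ with $r\phi(b)<(1-4\eta)\tau_\kappa b$. For any fixed $d$ and all large $N$,
\[
r\big(N\phi(b)+\eta d^2/2\big)<(1-4\eta)\tau_\kappa bN .
\]
By Lemma~\ref{lem:sound}, the objective value of an $r$-approximate solution separates the two cases of (LC1).

If $b_1$ is rational, so is $\tau_1=\lambda_1+2\lambda_2b_1$. Take $b=b_1$ and $d=\tau_1/\eta$. Every partial derivative of the loss at $\beta^\circ$ is then $-\eta d=-\tau_1$. Since $G_\phi(0,-\tau_1)=G_\phi(b_1,-\tau_1)=0$, identity~\eqref{eq:identity} gives $P(\beta^\circ)=D(\alpha(\beta^\circ))$. All satisfiable instances thus keep the promise $P^*=D^*$. Run an algorithm for the promise problem for its polynomial time bound, and accept if it outputs a vector of value below $(1-4\eta)\tau_\kappa bN$. This again decides (LC1). \qed

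\subsection{Proof of Theorem~\ref{thm:ksparse}}

(a) The perspective relaxation
\begin{equation}\label{eq:persp}
\min\Big\{F(X\beta)+\lambda_2\sum_j\beta_j^2/z_j:\ z\in[0,1]^p,\ \sum_jz_j\le k\Big\}
\end{equation}
has value at most $f_k^*$. Here $z_j=0$ forces $\beta_j=0$, and $0/0=0$. Let $(\beta,z)$ be feasible and $\xi$-optimal. Choose $z'\in[0,1]^p$ with $z_j'\ge\min\{1,k'z_j/k\}$ and $\sum_jz_j'=k'$.

By the constructive Schur--Horn theorem~\cite{CL}, one can compute an orthogonal projection $\Pi$ of rank $k'$ with diagonal $z'$. The determinantal process with kernel $\Pi$ can be sampled in polynomial time~\cite{HKPV}. It gives a set $J$ with $|J|=k'$, $\Pr(j\in J)=z_j'$ and $\Pr(i,j\in J)=z_i'z_j'-\Pi_{ij}^2$ for $i\ne j$. The indicator vector of $J$ therefore has covariance
\[
\diag(z')-\Pi\circ\Pi\preceq\diag(z'),
\]
because the entrywise product $\Pi\circ\Pi$ is positive semidefinite.

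Set $\hat\beta_j=\beta_j/z_j'$ on $J$ and $\hat\beta_j=0$ elsewhere. Then $\E\hat\beta=\beta$, and only the coordinates in $\mathcal I=\{j:0<z_j'<1\}$ are random. Applying the covariance bound to each row of $X$ gives $\E\|X(\hat\beta-\beta)\|^2\le\sum_{j\in\mathcal I}\beta_j^2/z_j'$. By smoothness,
\[
\E f(\hat\beta)\le F(X\beta)+\kappa\lambda_2\sum_{j\in\mathcal I}\frac{\beta_j^2}{z_j'}+\lambda_2\sum_{j:z_j'=1}\beta_j^2
\le F(X\beta)+\frac{\kappa k}{k'}\,\lambda_2\sum_j\frac{\beta_j^2}{z_j}.
\]
The last step uses $z_j'\ge k'z_j/k$ on $\mathcal I$, together with $z_j\le1\le\kappa k/k'$. Since $F\ge0$, the claim follows.

(b) Use~\eqref{eq:loss} with $b=1$ and $d=0$, and set $k=N$. In the satisfiable case, $f_k^*\le f(\beta^\circ)=\lambda_2N$. In the other case, apply Lemma~\ref{lem:sound} with the auxiliary values $\lambda_1=0$ and $\lambda_0=\kappa\lambda_2/C^2$, for which $\tau_\kappa=2\kappa\lambda_2/C$. Every $\beta$ with $\|\beta\|_0\le CN$ then satisfies
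\[
f(\beta)\ge P(\beta)-\lambda_0CN\ge(1-8\eta)\frac\kappa C\lambda_2N .
\]
For small $\eta$ this exceeds $r\lambda_2N$, which separates the two cases of (LC1). \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}

Apply (LC2) with $\gamma/2$ in place of $\gamma$. Put $M=\lfloor R^{1-\gamma/2}\rfloor$ and $K=401R$, and take $R$ so large that $CK^{1-\gamma}\le M/128$. Then set $\delta=1/(16M)$. It is NP-hard to distinguish value at least $1-\delta$ from value at most $1/M$.

Call a label $c$ \emph{light} for $e$ if $|\pi_e^{-1}(c)|\le8R/M$. Set $k=N$, and define $A$ and $y$ by
\begin{equation}\label{eq:spec}
\|A\beta-y\|^2=\|\beta\|^2+256\sum_{v\in V}(\sigma_v-1)^2+16M\sum_{e=(u,v)}w_e\sum_{c\text{ light for }e}\big((\pi_e\beta_u)_c-\beta_{v,c}\big)^2 .
\end{equation}

\emph{Conditioning.} The first term gives $A^\top A\succeq I$. For a fixed edge, the forms in the last term involve disjoint sets of at most $8R/M+1$ variables each. Also $\sigma_v^2\le R\|\beta_v\|^2$. By Cauchy--Schwarz and regularity,
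\[
A^\top A\preceq\big(1+256R+16M(8R/M+1)\big)I\preceq KI .
\]

\emph{Completeness.} Let $\beta$ be the indicator vector of a labeling of value at least $1-\delta$. It has $N$ nonzero entries. The unsatisfied edges have total weight at most $\delta N/2$, and each has inner sum at most $2$. So~\eqref{eq:spec} is at most $N+16M\delta N=2N$.

\emph{Soundness.} Let the value be at most $1/M$. Suppose that $\|\beta\|_0\le MN/128$ and $\|A\beta-y\|^2\le4N$. Independently for each $v\in V$, draw a label $c_v$ with $\Pr(c_v=c)=\beta_{v,c}^2/\|\beta_v\|^2$, or arbitrarily if $\beta_v=0$. Draw an independent random edge $e=(u,v)$. Each of the following events has probability at most $1/8$.
\begin{enumerate}
\item $\sigma_v<1/2$. Each such $v$ contributes more than $64$ to~\eqref{eq:spec}, so at most $N/16$ of the $N/2$ vertices of $V$ are of this kind.
\item $|L_u|+|L_v|>M/8$. The mean of the left side is $2\|\beta\|_0/N\le M/64$.
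\item $|L_u|\le M/8$ and $c_v\in\pi_e(L_u)$. Label each left vertex uniformly from its set $L_u$, or arbitrarily if that set is empty. On this event, $e$ is satisfied with probability at least $8/M$, while the value is at most $1/M$.
\item $c_v$ is not light for $e$. Label each left vertex uniformly from $[R]$. On this event, $e$ is again satisfied with probability at least $8/M$.
\end{enumerate}
With probability at least $1/2$, none of the four occurs. In that case $c_v$ is light for $e$, $(\pi_e\beta_u)_{c_v}=0$, and $\|\beta_v\|^2\ge\sigma_v^2/|L_v|\ge2/M$. In the last term of~\eqref{eq:spec}, keep only the labels $c$ with $(\pi_e\beta_u)_c=0$. What remains equals
\[
16M\cdot\frac N2\cdot\E\Big[\|\beta_v\|^2\,\mathbf 1\big\{c_v\text{ is light for }e,\ (\pi_e\beta_u)_{c_v}=0\big\}\Big]\ \ge\ 16M\cdot\frac N2\cdot\frac12\cdot\frac2M=8N .
\]
This contradicts $\|A\beta-y\|^2\le4N$. Since $CK^{1-\gamma}k\le MN/128$, case (ii) holds. \qed

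\end{document}
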